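\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax Formation Accuracy under Drifting Communication Link Faults and Sampled Relative Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a factor polynomial in the number $N$ of followers, the best steady-state accuracy that can be prescribed for a formation with faulty links on any leader-rooted directed graph. The followers are double integrators on one axis that start in formation and suffer disturbances of size at most $D$. Each measures only its aggregated neighborhood error, once every $\tau$ seconds. The link weights deviate from one by at most $\delta\le1/2$ and drift at rate at most $\nu$. Every deterministic controller, even a centralized one, has worst-case error at least $D\tau^2(1+\min\{\delta,\nu\tau\}R)/245$, where $R$ is a worst-case directed resistance to the leader. A distributed controller with unsaturated inputs attains this bound up to a polynomial factor. On a bidirectional chain, with $\kappa=(1+\delta)/(1-\delta)$, the sampling rate needed for a fixed accuracy is therefore polynomial for constant faults, $\kappa^{N/3+o(N)}$ for any fixed positive drift rate, and $\kappa^{N/2+o(N)}$ without a rate bound.
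\end{abstract}

\begin{IEEEkeywords}
Multiagent systems, prescribed performance, communication link faults, sampled-data control, fundamental limits
\end{IEEEkeywords}

\section{Introduction}
Vehicle formations depend on links whose gains are seldom known exactly, and a common fault model gives each link an unknown weight \cite{LiChen,ChenXie}. Zhang, Jiang and Ma \cite{ZJM} combined this model with prescribed performance control (PPC) \cite{BR08} for teams of aerial and ground vehicles. Their faults are bounded, have bounded derivatives and preserve the signs of the weights. From the network, an agent receives only its neighborhood error, which is one corrupted sum over all its incoming links. The design works in continuous time, one axis at a time, and leaves the steady-state tolerance as a free parameter. It is natural to ask how much of this freedom survives when the links are sampled and the agents are disturbed.

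Several upper bounds are available in related settings. Chen et al.\ designed adaptive observers for time-varying link faults \cite{ChenXie}. Bechlioulis and Rovithakis obtained prescribed synchronization bounds on fixed graphs \cite{BR17}. Gkesoulis et al.\ recently extended PPC to event-based broadcasting with fixed weights \cite{GPKB}. Their tracking bound contains the inverse of the least singular value of the Laplacian, much as the estimates in \cite{ZJM} contain the inverse of its least eigenvalue. These results do not say whether another controller could avoid such a factor.

The known lower bounds for large formations restrict the controller. Bamieh et al.\ proved polynomial scaling laws for local linear feedback \cite{BJMP}. Tangerman et al.\ \cite{TVS} and Herman et al.\ \cite{HMHS} found exponential amplification on chains with constant asymmetric weights and identical linear controllers. The closest work is that of Farnam and Sarlette \cite{FS}. For sampled double integrators with relative measurements and no link faults, they showed that spacing errors grow at least as $N\tau^2$ under homogeneous local controllers, which may be nonlinear. For a single sampled double integrator, lower bounds for all causal controllers appear in \cite{ZAFH}. We know of no earlier exponential lower bound for formations with exact samples that holds for all controllers.

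This paper studies the fault model of \cite{ZJM} for disturbed double integrators whose only measurement is the sampled neighborhood error. The contributions are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:lower} bounds the error of every deterministic single-axis controller on every leader-rooted graph. The controller may be nonlinear, adaptive, heterogeneous and centralized. Only two links need to vary in time. The bound is exponential in the depth of any network with bidirectional follower links, up to a polynomial factor in $N$.
\item Theorem~\ref{thm:upper} matches this bound, up to a polynomial factor in $N$, for every such graph, sampling period and fault rate. The controller is distributed, knows the graph and has no input limit. In particular, constant faults cause only polynomial errors, so the exponential obstruction is due to drift.
\item Corollary~\ref{cor:rate} gives the sampling rate needed for a prescribed tolerance, again up to a polynomial factor. It shows what the bounded-derivative assumption of \cite{ZJM} is worth: it lowers the required rate from the square root of the resistance $R$ to its cube root.
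\end{enumerate}
These results limit extensions of \cite{ZJM} and do not contradict its continuous-time statements; see Remark~\ref{rem:scope}.

Section II formulates the problem. Section III proves the lower bound and constructs the controller. Section IV evaluates the bounds on examples, and Section V concludes.

\section{Preliminaries and Problem Formulation}
Notation: $e_i$ is the $i$th unit vector and $\mathbf 1$ is the all-ones vector. The symbol $\|\cdot\|$ denotes the maximum norm or its induced norm, and $\|\cdot\|_2$ is the Euclidean counterpart. Vectors indexed by followers have an implicit entry $z_0=0$ for the leader. All constants in $O(\cdot)$ are absolute.

\subsection{Graph Theory}
The network has a leader $0$ and followers $1,\dots,N$, with $N\ge2$. Follower $i$ receives from the neighbors in $\mathcal N_i\subseteq\{0,\dots,N\}\setminus\{i\}$. A \emph{component} is a strongly connected component of the graph on the followers. For positive weights $a=(a_{ij})$, the Laplacian $L^a\in\mathbb R^{N\times N}$ and the in-degrees are
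\[
(L^az)_i=\sum_{j\in\mathcal N_i}a_{ij}(z_i-z_j),\qquad d_i^a=\sum_{j\in\mathcal N_i}a_{ij}.
\]
\begin{assumption}\label{as:tree}
Every follower is reachable from the leader.
\end{assumption}

\subsection{Agent Model}
As in \cite{ZJM}, one axis of each vehicle is reduced to a double integrator. Let $p_i$ be the deviation of follower $i$ from its assigned position relative to the leader. After the known formation motion is fed forward,
\begin{equation}\label{eq:plant}
\ddot p_i=u_i+w_i-w_0,\qquad p_i(0)=\dot p_i(0)=0.
\end{equation}
Here $w_i$ is a disturbance and $w_0$ is the acceleration of the leader. Both are unknown, measurable and bounded in absolute value by $D>0$.

For a sampling period $\tau$, put $x_i(k)=[p_i(k\tau),\tau\dot p_i(k\tau)]^{\mathsf T}$. Apply the acceleration $(4y_1-y_2)/\tau^2$ on the first half of a sampling interval and $(3y_2-4y_1)/\tau^2$ on the second half. Direct integration shows that this adds $y$ to the next sampled state. Thus
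\begin{equation}\label{eq:steer}
\text{any }y\in\mathbb R^2\text{ can be added to }x_i(k+1)\text{ by an acceleration of size at most }5\|y\|_2/\tau^2 .
\end{equation}

\subsection{Communication Fault Model}
All nominal weights equal one. Fix $0<\delta\le1/2$ and $0\le\nu\le\infty$. Let $\mathcal W$ be the set of weight vectors with entries in $[1-\delta,1+\delta]$. Note that $\|L^a\|\le3N$ for $a\in\mathcal W$.

\begin{assumption}\label{as:fault}
The unknown weights $a(t)\in\mathcal W$ are continuously differentiable, and $|\dot a_{ij}(t)|\le\nu$.
\end{assumption}
\begin{assumption}\label{as:meas}
The only measurements are the exact samples
\[
\xi_i(k)=[\xi_{pi}(k),\xi_{vi}(k)]^{\mathsf T}=\sum_{j\in\mathcal N_i}a_{ij}(k\tau)\,\bigl(x_i(k)-x_j(k)\bigr).
\]
\end{assumption}

\begin{remark}\label{rem:scope}
These faults satisfy the assumptions of \cite{ZJM}, and $\xi_i$ has the form used there. Sampling and disturbances are new. Moreover, \cite{ZJM} forms $\xi_i$ from observer states and lets each vehicle read its own state. Here the transmitted state is disturbed and has no absolute measurement. No lower bound is claimed for agents that know their transmitted states exactly or can read their incoming links separately.
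\end{remark}

\subsection{Control Objectives}
A \emph{centralized controller} is any deterministic rule that selects integrable inputs on $[k\tau,(k+1)\tau)$ from all samples up to time $k$. It is \emph{distributed} if $u_i$ depends only on $\xi_i(0),\dots,\xi_i(k)$. Either kind may depend on the graph and on $D,\tau,\delta,\nu$. The best tolerance that can be prescribed is
\[
E=\inf_{\text{controllers}}\ \sup_{a(\cdot),\,w(\cdot)}\ \limsup_{t\to\infty}\ \max_i|p_i(t)|.
\]
We write $E_{\rm cen}\le E_{\rm dis}$ for its values over the two classes. The objective is to express both in terms of
\[
\mu=\min\{\delta,\nu\tau\},\qquad R=\max\bigl\{((L^a)^{-1})_{ss}:\ a\in\mathcal W,\ |\mathcal N_s|\ge2\bigr\},
\]
where $R=0$ if no follower has two neighbors. For symmetric weights, $((L^a)^{-1})_{ss}$ is the effective resistance between $s$ and the leader.

\section{Main Results}
We first collect properties of the faulty Laplacian. We then prove the lower bound and design a controller that matches it.

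\subsection{Structural Properties of the Faulty Laplacian}
Put $G^a=(L^a)^{-1}$ and $g_i^a=G^a_{ii}$, and omit the superscript when it is clear. Consider the random walk that moves from $i$ to $j\in\mathcal N_i$ with probability $a_{ij}/d_i$ and stops at $0$. By Assumption~\ref{as:tree} it stops almost surely. Hence $G$ exists, and $G_{ji}d_i$ is the expected number of visits to $i$ from $j$. Let $q_{ji}$ be the probability of at least one such visit, with $q_{ii}=1$ and $q_{0i}=0$. The Markov property and $(LG)_{ii}=1$ give
\begin{equation}\label{eq:green}
G_{ji}=q_{ji}g_i,\qquad q_{js}\ge q_{ji}q_{is},\qquad g_i\sum_{j\in\mathcal N_i}a_{ij}(1-q_{ji})=1 .
\end{equation}
We also use the matrix-tree theorem \cite{Chaiken}. It states that the principal minor of $L^a$ on a set $J$ is the sum of $\prod_{i\in J}a_{i,j(i)}$ over all choices $j(i)\in\mathcal N_i$ that create no cycle.

Let $\lambda_0$ be the least modulus of an eigenvalue of $L^a$ over $a\in\mathcal W$, and put $\Gamma=2\max_{a\in\mathcal W}\sum_id_i^ag_i^a\ge1$.

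\begin{lemma}\label{lem:size}
For all $a\in\mathcal W$ one has $\|G^a\|\le\Gamma$, and
\[
R\le1/\lambda_0\le\Gamma\le\min\{3N^2(1+R),\ (3N)^{N+1}\}.
\]
Moreover, there is a vector $\psi$ with $0<\psi_i\le\Gamma$ such that $L^a\psi\ge\mathbf 1$ for all $a\in\mathcal W$.
\end{lemma}
\begin{proof}
By \eqref{eq:green} and $d_i\ge1/2$, we have $\|G\|\le\sum_ig_i\le\Gamma$. The spectral radius of the nonnegative matrix $G$ lies between $\max_ig_i$ and $\|G\|$, so $R\le1/\lambda_0\le\Gamma$.

If $|\mathcal N_i|\ge2$, then $d_ig_i\le3NR/2$. Otherwise the walk from $i$ follows a fixed path until it meets the leader or a follower $s$ with $|\mathcal N_s|\ge2$. In the first case $d_ig_i=1$. In the second, each visit to $i$ is followed by a visit to $s$ before any return, so $d_ig_i\le d_sg_s$. Hence $\Gamma\le3N^2(1+R)$. The matrix-tree theorem gives $\det L\ge2^{-N}$ and $d_ig_i\le\prod_jd_j/\det L\le(3N)^N$. Hence $\Gamma\le(3N)^{N+1}$.

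Let $a^*$ maximize $\mathbf 1^{\mathsf T}G^a\mathbf 1$ on $\mathcal W$, and put $\psi=G^{a^*}\mathbf 1$. Suppose that $(L^a\psi)_i<1$. Form $b$ from $a^*$ by using the weights of $a$ on the links entering $i$. Then $L^b\psi\le\mathbf 1$ and so $\psi\le G^b\mathbf 1$, both strictly at $i$. This contradicts the choice of $a^*$.
\end{proof}

Although $\Gamma$ can be exponential in $N$, a small change of weights is a small perturbation in the norm
\[
\|z\|_a=\sum_ig_i^a\sum_{j\in\mathcal N_i}a_{ij}|z_i-z_j| .
\]
This is in the spirit of the entrywise perturbation theory of Markov chains \cite{OC}. For a component $C$, let $S(C)$ consist of $C$ and all followers with a path to $C$. The walk cannot leave $S(C)\cup\{0\}$. This set is therefore a network with the same values $g_i$, and all our bounds hold on it with the same $N$ and $\Gamma$. For $z\in\mathbb R^{S(C)}$, the outer sum in $\|z\|_a$ runs over $S(C)$.

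\begin{lemma}\label{lem:norm}
Let $a,b\in\mathcal W$.
\begin{enumerate}
\item[(i)] $\|z\|\le\|z\|_a\le\Gamma\|z\|$.
\item[(ii)] If $\|a-b\|\le\eta\le1/(8N)$, then $\|z\|_b\le2\|z\|_a$ and $\|(G^bL^a-I)z\|_b\le4N\eta\|z\|_b$.
\item[(iii)] Let $z\in\mathbb R^{S(C)}$, and let $z^C\in\mathbb R^N$ equal $z$ on $C$ and zero elsewhere. Then $\|z^C\|_a\le(N+1)\|z\|_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first inequality follows from $z=GLz$ and $G_{ji}\le g_i$. The second follows from the definition of $\Gamma$.

(ii) Corresponding weights have ratio at most $1+2\eta$ in either order. Each $g_i$ is a quotient of homogeneous polynomials of degrees $N-1$ and $N$ with nonnegative coefficients. Hence $\|z\|_b\le(1+2\eta)^{2N}\|z\|_a\le2\|z\|_a$.

Now use the weights $b$ and let $\phi=Ge_s$. By \eqref{eq:green}, $\phi_j\ge q_{ji}\phi_i$, so
\[
g_i\sum_jb_{ij}\max\{\phi_i-\phi_j,0\}\le g_i\sum_jb_{ij}(1-q_{ji})\phi_i=\phi_i\le g_s .
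\]
Since $(L\phi)_i\ge0$, the negative differences contribute no more than the positive ones. Thus $\|G^be_s\|_b\le2Ng_s^b$. Finally, $G^bL^a-I=G^b(L^a-L^b)$, and $|((L^a-L^b)z)_s|\le2\eta\sum_jb_{sj}|z_s-z_j|$. Summing over $s$ proves the claim.

(iii) Links inside $C$ contribute at most $\|z\|_a$, and links inside other components contribute nothing. If $j\in\mathcal N_i$ lies outside the component of $i$, then $q_{ji}=0$ and $|z^C_i-z^C_j|\le\|z\|$. By \eqref{eq:green}, such links contribute at most $\|z\|\le\|z\|_a$ for each $i$.
\end{proof}

\subsection{A Lower Bound for All Controllers}
Between two samples, a disturbance can create relative errors of order $D\tau^2$ before the controller reacts. A fault of size $\mu$ that is correlated with these errors turns them into a constant measurement bias. The network then amplifies the bias by $R$. The proof builds this bias in a way that no probing by the controller can reveal.

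\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:tree}--\ref{as:meas},
\[
E_{\rm cen}\ge\frac{D\tau^2(1+\mu R)}{245}.
\]
\end{theorem}
\begin{proof}
Fix a controller and take $w_0=0$. First use nominal weights and the two disturbances $w_1=\pm D\cos(2\pi t/\tau)$. They add $\pm D\tau^2(1-\cos(2\pi t/\tau))/(4\pi^2)$ to $p_1$. This term and its derivative vanish at every sample, so the inputs agree in the two cases. Evaluating at the midpoints shows that the worst-case error is at least $D\tau^2/(2\pi^2)>D\tau^2/20$. Since $20+225=245$, it remains to prove the bound $D\tau^2\mu R/225$ when $\mu R>0$.

\emph{Step 1: The hidden offset.} Take weights and a follower $s$ that attain $R$. Reset the weights entering $s$ to one, and call the result $\bar a$. The probabilities $\phi_i=q_{is}\in[0,1]$ do not depend on the reset weights. By \eqref{eq:green},
\[
g:=g_s^{\bar a}\ge R/2,\qquad L^{\bar a}\phi=e_s/g,\qquad\phi_s=1 .
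\]
Put $r=D\tau^2/15$ and $Z=\mu gr/3$. Choose a smooth function $\chi$ that starts at rest at $0$, increases to $4Z/5$ and then stays constant. By stretching time, arrange that $\tau|\dot\chi|\le3Z/5$ and $|\ddot\chi|\le D/2$. Then $\zeta(k)=[\chi(k\tau),\tau\dot\chi(k\tau)]^{\mathsf T}$ satisfies $\|\zeta(k)\|_2\le Z$.

\emph{Step 2: The first scenario.} Choose distinct $l,j\in\mathcal N_s$ with $j\ne0$, and define the $2\times2$ matrix
\[
X(k)=[\,x_s(k)-x_l(k),\ \ x_s(k)-x_j(k)\,].
\]
All weights equal those of $\bar a$, except that $a_{sl}(k\tau)=1+\theta_1(k)$ and $a_{sj}(k\tau)=1+\theta_2(k)$. We define $\theta$ and the disturbances recursively, starting from $\theta(0)=0$.

The samples up to time $k$ determine the inputs on the next interval. Let $X^0$ be the value that $X(k+1)$ would take with no disturbance on that interval. Write $X^0=QY$, with $Q$ orthogonal and $Y$ symmetric positive semidefinite. Choose $w_s$ and $w_j$ to add $rQe_1$ to $x_s(k+1)$ and $rQ(e_1-e_2)$ to $x_j(k+1)$, and let the other disturbances vanish. By \eqref{eq:steer}, this needs disturbances of size at most $5\sqrt2\,r/\tau^2<D/2$. Now
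\[
X(k+1)=Q(Y+rI),\qquad\|X(k+1)^{-1}\|_2\le1/r .
\]
Set $\theta(k+1)=X(k+1)^{-1}\zeta(k+1)/g$. For all $k\ge0$ we obtain
\begin{equation}\label{eq:bias}
X(k)\theta(k)=\zeta(k)/g,\qquad\|\theta(k)\|_2\le\mu/3 .
\end{equation}
Join consecutive weight values by cubics with zero slope at both ends. The weights stay in $\mathcal W$ and are continuously differentiable. Their slopes are at most $\frac32\cdot\frac{2\mu}{3\tau}\le\nu$, so Assumption~\ref{as:fault} holds.

\emph{Step 3: The second scenario.} Use the constant weights $\bar a$ and the disturbances $w_i+\phi_i\ddot\chi$, which are bounded by $D$. As long as the inputs agree with those of the first scenario, the positions are $p_i+\phi_i\chi$. The measurement of follower $i$ is then $\sum_m\bar a_{im}(x_i(k)-x_m(k))$, plus $\zeta(k)/g$ if $i=s$. In the first scenario it is the same sum, plus $X(k)\theta(k)$ if $i=s$. These agree by \eqref{eq:bias}. By induction, the two scenarios have identical samples and inputs forever.

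The two positions of follower $s$ eventually differ by $4Z/5$. One scenario therefore has limiting error at least $2Z/5\ge D\tau^2\mu R/225$.
\end{proof}

\begin{remark}
The proof only needs the effect of the inputs on the next sample to be fixed in advance. It therefore covers input filters, saturation and a second input acting on $\dot p_i$. In particular, it bounds the estimation error of the observer of \cite{ZJM} when $\xi_i$ is sampled and the velocity integrators are perturbed by at most $D$. It also covers joint control of $n$ axes that share the same weights, if $R$ is restricted to followers with $|\mathcal N_s|\ge2n$. For this, build a $2n\times2n$ matrix $X$ from $2n$ neighbors, with $l=0$ if the leader is among them.
\end{remark}

\subsection{Distributed Controller Design}
In this subsection, choose units so that $\tau=D=1$, and let $F=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. At time $k$, follower $i$ chooses a temporary \emph{displacement} $z_i(k+1)$ and a permanent \emph{correction} $\gamma_i(k)$. Both are zero unless specified, and $z_i(0)=0$. It uses \eqref{eq:steer} to add $z_i(k+1)-Fz_i(k)+\gamma_i(k)$ to its next state. The \emph{base state} $[\bar p_i,\bar v_i]^{\mathsf T}=x_i-z_i$ then feels only corrections and disturbances. Over any $k$ steps without a correction,
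\begin{equation}\label{eq:coast}
|\bar v_i(k)-\bar v_i(0)|\le2k,\qquad|\bar p_i(k)-\bar p_i(0)-k\bar v_i(0)|\le k^2 .
\end{equation}
Displacements let the followers signal through the plant, an idea that goes back to \cite{Wit}.

\begin{lemma}\label{lem:send}
Suppose that $\|\bar p\|\le B$ throughout, for a known $B>0$. Then, within $N^2m$ samples, every follower can deliver $m$ bits to all followers reachable from it, using displacements of size $8NB$.
\end{lemma}
\begin{proof}
Let only follower $j$ displace its position, by $\pm8NB$. If $j\in\mathcal N_i$, this changes $\xi_{pi}$ by at least $4NB$, whereas $\|L\bar p\|\le3NB$. So the sign of $\xi_{pi}$ reveals the bit. For each source in turn, let the source and the followers reachable from it send the message in order of their distance from the source.
\end{proof}

The next lemma locates a component without identifying any weight. It adapts the balanced-point search of Chen, Li and Yannakakis for maximum-norm contractions \cite{CLY}. We choose the query by a median-type minimization, as in \cite{EKS}, and measure progress by counting distant pairs of hypotheses, as in \cite{Das}. Weighting by $\psi$ ensures that noise costs only one factor of $\Gamma$.

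\begin{lemma}\label{lem:search}
Let $C$ be a component, $H\ge0$, $\sigma>0$ and $\Delta=4N\sigma\Gamma$. Let finitely many hypotheses $\omega$ have predictions $\pi(\omega)\in\mathbb R^C$. Let $\mathcal P$ be a nonempty set of pairs, each with $\|\pi(\omega)-\pi(\omega')\|>2(H+\Delta)$. Then there are a point $z$ in the bounding box of the predictions and a rule for discarding hypotheses, given $\varsigma\in\{\pm1\}^C$, with the following properties.
\begin{enumerate}
\item[(i)] For every $\varsigma$, at most $2|\mathcal P|/3$ pairs keep both members.
\item[(ii)] Suppose that $\|y|_C-(\pi(\omega)-z)\|\le\sigma$, and that $|y_j|\le H$ for every neighbor $j\notin C$ of a member of $C$. If $\varsigma$ is the sign vector of $(L^ay)|_C$ for some $a\in\mathcal W$, with zero counted as positive, then $\omega$ is kept.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $h(y)=\max_{i\in C}(|y_i|-H)/\psi_i$. Let $m_\omega$ be the number of pairs that contain $\omega$. Let $z$ minimize
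\[
\Phi(z)=\sum_\omega m_\omega\max\{h(\pi(\omega)-z),\,4N\sigma\}.
\]
Clipping $z$ to the bounding box does not increase $\Phi$, so a global minimizer exists in that box. Call $\omega$ \emph{far} if $h(\pi(\omega)-z)>4N\sigma$. Since $\psi_i\le\Gamma$, every pair has a far member.

Each term of $\Phi$ is a maximum of affine functions. The condition $0\in\partial\Phi(z)$ therefore gives numbers $\alpha_{\omega i}\ge0$ such that
\begin{equation}\label{eq:balance}
\sum_\omega m_\omega\alpha_{\omega i}\varsigma_{\omega i}=0\quad(i\in C),\qquad\text{where }\varsigma_{\omega i}=\operatorname{sign}(\pi_i(\omega)-z_i).
\end{equation}
Here $\sum_i\alpha_{\omega i}\le1$, with equality for far $\omega$. Also, $\alpha_{\omega i}>0$ only if $i$ attains $h(\pi(\omega)-z)$ and this value is at least $4N\sigma$. Discard $\omega$ if $\varsigma_{\omega i}\ne\varsigma_i$ for some $i$ with $\alpha_{\omega i}>0$.

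(i) Multiplying \eqref{eq:balance} by $\varsigma_i$ and summing over $i$ gives
\[
\sum_{\omega\text{ kept and far}}m_\omega\le\sum_{\omega\text{ discarded}}m_\omega .
\]
The left side is at least the number of surviving pairs. The right side is at most twice the number of other pairs.

(ii) Let $y'$ equal $\pi(\omega)-z$ on $C$ and $y$ elsewhere. Suppose that $\alpha_{\omega i}>0$, and put $t=h(\pi(\omega)-z)\ge4N\sigma$. Then $\varsigma_{\omega i}y'_i=H+t\psi_i$, and $\varsigma_{\omega i}y'_j\le H+t\psi_j$ for all $j\in\mathcal N_i$. Hence $\varsigma_{\omega i}(L^ay')_i\ge t(L^a\psi)_i\ge4N\sigma$. Since $\|L^a(y-y')\|\le3N\sigma$, we get $\varsigma_i=\varsigma_{\omega i}$.
\end{proof}

Let $T=c_0N^5$, where $c_0\ge1000$ is an absolute integer fixed in the proof, and put $\beta=T^{-3}$. Time is divided into blocks of $T$ steps, each indexed from $0$. No follower is displaced at sample $0$. Corrections are made only in the last step of a block. There are two designs.

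\subsubsection{Slow faults, $\mu\le\beta$}
Put $\Lambda=1+\mu\Gamma/\beta$, $B=3\Lambda T^3$ and $A=B/\beta$. Each block runs as follows.
\begin{enumerate}
\item[S1.] At sample $j=1,\dots,N$, follower $j$ displaces its position by $A$.
\item[S2.] Each follower $i$ rounds $\xi_{vi}(0),\xi_{pi}(0),\dots,\xi_{pi}(N)$ down to multiples of $1/\Gamma$. It sends the results by Lemma~\ref{lem:send}.
\item[S3.] By a fixed rule, the members of each component $C$ select an explanation of the data from $S(C)$. An explanation consists of weights $\hat a(0),\dots,\hat a(N)\in\mathcal W$ at mutual distance at most $N\mu$, and base vectors $\hat v(0),\hat p(0),\dots,\hat p(N)\in\mathbb R^{S(C)}$ of norm at most $B$, that would give the same rounded data.
\item[S4.] Each $i\in C$ applies the correction $-[\hat p_i(0)+T\hat v_i(0),\ \hat v_i(0)]^{\mathsf T}$.
\end{enumerate}

\subsubsection{Fast faults, $\mu>\beta$}
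Order the components $C_1,C_2,\dots$ so that links between them go from lower to higher index. Put $\sigma=2T^2$, $\Delta=4N\sigma\Gamma$, $B=9N^3T\Delta$ and
\[
V_n=3n\Delta,\qquad P_0=0,\qquad P_n=P_{n-1}+3NTV_n .
\]
Then $V_n,P_n\le B$ for $n\le N$. Blocks are assigned to the components cyclically. In a block of $C=C_n$, write $V=V_{n-1}$ and $P=P_{n-1}$. The initial hypotheses are all $(p,v)\in\mathbb Z^C\times\mathbb Z^C$ of norm at most $B$. In a \emph{query}, the members of $C$ displace one state coordinate by $-z$, with $z$ from Lemma~\ref{lem:search}. They share the signs of that coordinate of $\xi$ by Lemma~\ref{lem:send}, and all discard the same hypotheses.
\begin{enumerate}
\item[F1.] Query the velocity, with $\pi=v$ and $H=V$. Let $\mathcal P$ consist of the surviving pairs with $\|v-v'\|>2(V+\Delta)$. Repeat until $\mathcal P$ is empty.
\item[F2.] Query the position, with $\pi=p+kv$ at sample $k$ and $H=P$. Let $\mathcal P$ consist of the surviving pairs with $\|p-p'\|>2(P+\Delta)+2T(V+\Delta)$. Repeat until $\mathcal P$ is empty.
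\item[F3.] Let $(\hat p,\hat v)$ be the center of the bounding box of the survivors. Each $i\in C$ applies the correction $-[\hat p_i+T\hat v_i,\ \hat v_i]^{\mathsf T}$.
\end{enumerate}
Because of F1, the predictions of each pair in F2 differ by more than $2(P+\Delta)$, as Lemma~\ref{lem:search} requires.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, under Assumptions~\ref{as:tree}--\ref{as:meas}, this distributed controller guarantees
\[
|p_i(t)|\le cN^{47}D\tau^2(1+\mu R),\qquad|u_i(t)|\le cN^{47}D(1+\mu R)
\]
for all $i$ and all $t\ge0$. Consequently,
\begin{equation}\label{eq:main}
\tfrac1{245}D\tau^2(1+\mu R)\le E_{\rm cen}\le E_{\rm dis}\le cN^{47}D\tau^2(1+\mu R).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: Timing.} Steps 2--5 show by induction over the blocks that the base states are bounded by $B$. Under this bound, each follower in S2 sends $N+2$ numbers of size at most $6NA$ and precision $1/\Gamma$. This takes $O(N^3\log(NA\Gamma))$ samples. Each of F1 and F2 starts with at most $(2B+1)^{4N}$ pairs, so it takes $O(N\log B)$ queries of $N^2+1$ samples each. By Lemma~\ref{lem:size}, both totals are $O(N^4\log N+N^3\log T)=O(N^5\log c_0)$. Fix $c_0$ so large that all operations fit in a block.

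\emph{Step 2: Weight identification for slow faults.} Define the mixed norm
\[
[z]_a=\min_{z=z'+z''}\bigl(\|z'\|+\|z''\|_a/\Lambda\bigr),\qquad\text{so that}\quad[z]_a\le\|z\|\le\Lambda[z]_a .
\]
We claim that every block starts with
\begin{equation}\label{eq:inv}
[\bar p(0)]_{a(0)}\le2T^2,\qquad[\bar v(0)]_{a(0)}\le2T^2 .
\end{equation}
This holds for the first block. Assume it for the current one. By \eqref{eq:coast}, the base states at samples $0,\dots,T-1$ are bounded by $2\Lambda T^3+T^2\le B$. Also $\|a(k)-a(k')\|\le\max\{2,|k-k'|\}\mu$. The true weights and base states are thus an explanation, and S3 is well defined.

Fix $C$ and work on $S=S(C)$. Write $L_j,G_j$ and $\hat L_j,\hat G_j$ for the matrices of $a(j)$ and $\hat a(j)$. For $j\in S$,
\begin{equation}\label{eq:probe}
\hat L_j(Ae_j+\hat p(j))=L_j(Ae_j+\bar p(j))+n_j,\qquad\|n_j\|\le1/\Gamma .
\end{equation}
Hence $\|(\hat L_j-L_j)e_j\|\le7N\beta$. For a link between followers, this gives
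\[
|\hat a_{ij}(k)-a_{ij}(k')|\le7N\beta+2N\mu\le9N\beta\qquad(0\le k,k'\le N).
\]
A leader link satisfies $a_{i0}=L_{ii}-\sum_{j\ne0}a_{ij}$, so its discrepancy is at most $9N\beta+(N-1)9N\beta$. Therefore all true and selected weight vectors at times $0,\dots,N$ lie within $9N^2\beta\le1/(8N)$ of one another.

\emph{Step 3: Contraction for slow faults.} Let $\|\cdot\|_*$ denote $\|\cdot\|_{a(0)}$ and its induced norm, and write $[\cdot]=[\cdot]_{a(0)}$. By Lemma~\ref{lem:norm}(ii), any two of the above weight vectors satisfy $\|G^bL^{b'}-I\|_*\le16N\|b-b'\|$. Put $M_j=\hat G_jL_j-I$. Then
\begin{equation}\label{eq:M}
\|M_0\|_*\le144N^3\beta\le1 .
\end{equation}
In the product $I+M_j=(\hat G_j\hat L_0)(I+M_0)(G_0L_j)$, the outer factors are within $16N^2\mu\le1$ of $I$. Thus $\|M_j-M_0\|_*\le96N^2\mu$.

For $j\in S$ put $y_j=e_j+\bar p(j)/A$. By \eqref{eq:probe}, $M_jy_j=(\hat p(j)-\bar p(j)-\hat G_jn_j)/A$, so $\|M_jy_j\|\le3\beta$. Since $\|y_j\|_*\le2\Gamma$ and $\mu\Gamma/\Lambda\le\beta$,
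\[
[M_0y_j]\le\|M_jy_j\|+\|(M_0-M_j)y_j\|_*/\Lambda\le3\beta+192N^2\beta\le200N^2\beta .
\]
The matrix with columns $y_j$ is within $N\beta\le1/2$ of $I$ in the norm $\|\cdot\|$. Every $z$ is therefore a combination of the $y_j$ with coefficients at most $2\|z\|$, and $[M_0z]\le400N^3\beta\|z\|$. By \eqref{eq:M}, also $[M_0z]\le144N^3\beta\|z\|_*/\Lambda$. Applying these two bounds to the parts of an optimal decomposition gives
\begin{equation}\label{eq:contract}
[M_0z]\le400N^3\beta\,[z].
\end{equation}

\emph{Step 4: Invariance for slow faults.} The data at sample $0$ give $\hat p(0)-\bar p(0)=M_0\bar p(0)+\hat G_0n_0$ on $S$, with $\|n_0\|\le1/\Gamma$. Restriction to $S$ does not increase the mixed norm. By \eqref{eq:inv} and \eqref{eq:contract},
\[
[\hat p(0)-\bar p(0)]\le800N^3/T+1\le2 .
\]
The same holds for the velocity. Let $\tilde p,\tilde v\in\mathbb R^N$ collect the estimation errors, each entry taken from the explanation of its own component. Summing Lemma~\ref{lem:norm}(iii) over the components gives $[\tilde p],[\tilde v]\le2N(N+1)\le3N^2$.

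After S4, \eqref{eq:coast} gives $\|\bar p(T)+\tilde p+T\tilde v\|\le T^2$ and $\|\bar v(T)+\tilde v\|\le2T$. Since $\|a(T)-a(0)\|\le T\beta\le1/(8N)$, passing to the weights $a(T)$ at most doubles the mixed norm. Both $[\bar p(T)]_{a(T)}$ and $[\bar v(T)]_{a(T)}$ are thus at most $6N^2(T+1)+T^2\le2T^2$. This proves \eqref{eq:inv}. Including displacements, all sampled states are bounded by $2A\le6T^9(1+\mu\Gamma)$.

\emph{Step 5: Invariance for fast faults.} We claim that $|\bar p_i|\le P_n$ and $|\bar v_i|\le V_n$ at all samples, for all $n$ and $i\in C_n$. We first show that it suffices to have
\begin{equation}\label{eq:reset}
|\bar v_i|\le V_{n-1}+2\Delta,\qquad|\bar p_i|\le P_{n-1}+2T(V_{n-1}+2\Delta)
\end{equation}
initially and just after each correction of $C_n$. The next correction comes within $NT$ steps, and $2NT\le\Delta$. Until then, \eqref{eq:coast} gives $|\bar v_i|\le V_n$ and $|\bar p_i|\le P_{n-1}+(2+N)TV_n\le P_n$.

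The zero initial state satisfies \eqref{eq:reset}. Consider a block of $C_n$, and assume \eqref{eq:reset} for all earlier corrections. The claimed bounds then hold at samples $0,\dots,T-1$. Obtain a hypothesis $(p^*,v^*)$ by rounding the base state of $C_n$ at sample $0$ toward zero. By \eqref{eq:coast}, its predictions $v^*$ and $p^*+kv^*$ are within $\sigma$ of the uncorrected base state for $k\le T$. Neighbors outside $C_n$ are undisplaced during queries and obey the bounds $P$ and $V$. By Lemma~\ref{lem:search}(ii), $(p^*,v^*)$ survives. Hence
\[
\|\hat v-v^*\|\le V+\Delta,\qquad\|\hat p-p^*\|\le P+\Delta+T(V+\Delta).
\]
Since $\sigma\le\Delta$, F3 yields \eqref{eq:reset}. Including displacements, all sampled states are bounded by $2TB\le2T^5\Gamma\le2T^8\mu\Gamma$.

\emph{Step 6: Between samples.} In both designs the sampled states are $O(T^9(1+\mu\Gamma))$, which is $O(N^{47}(1+\mu R))$ by Lemma~\ref{lem:size}. Each commanded increment differs from $x_i(k+1)-Fx_i(k)$ by at most $2$. By \eqref{eq:steer} and \eqref{eq:plant}, the inputs and the intersample positions have the same order. Restoring the units finishes the proof.
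\end{proof}

\begin{remark}
By Lemma~\ref{lem:size}, $R$ can be replaced by $1/\lambda_0$ in \eqref{eq:main} at the cost of a factor $3N^2$. The inverse eigenvalue in the estimates of \cite{ZJM} is thus unavoidable in the present setting, and its coefficient is $D\tau^2\min\{\delta,\nu\tau\}$ up to a polynomial factor. The controller serves to prove this tightness. Its exponent is not optimized, and no bound on its computation time is claimed.
\end{remark}

\subsection{The Required Sampling Rate}
For a tolerance $\rho>0$, let $f^*$ be the infimum of the rates $1/\tau$ for which $E\le\rho$, in either class of controllers.

\begin{corollary}\label{cor:rate}
Under Assumptions~\ref{as:tree}--\ref{as:meas}, $f_0/16\le f^*\le O(N^{24})f_0$, where
\[
f_0=\max\Bigl\{\Bigl(\frac D\rho\Bigr)^{1/2},\ \min\Bigl\{\Bigl(\frac{D\delta R}\rho\Bigr)^{1/2},\Bigl(\frac{D\nu R}\rho\Bigr)^{1/3}\Bigr\}\Bigr\}.
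\]
The cube-root term is omitted if $\nu=\infty$.
\end{corollary}
\begin{proof}
Put $\varphi(\tau)=D\tau^2(1+\min\{\delta,\nu\tau\}R)$. Then $\rho\le\varphi(1/f_0)\le2\rho$, and $\varphi(\tau)/\tau^2$ is nondecreasing. Take $c\ge1$ in \eqref{eq:main}. It gives $E>\rho$ for $\tau\ge16/f_0$, and $E\le\rho$ for $\tau=(2cN^{47})^{-1/2}/f_0$.
\end{proof}

\section{Examples}
\subsection{Network Topologies}
Put $\kappa=(1+\delta)/(1-\delta)$. The \emph{bidirectional chain} has $\mathcal N_i=\{i-1,i+1\}$ for $i<N$ and $\mathcal N_N=\{N-1\}$.

\begin{proposition}\label{prop:ex}
Let Assumption~\ref{as:tree} hold.
\begin{enumerate}
\item[(i)] If the graph has no directed cycle, then $R\le1$.
\item[(ii)] If all follower links are bidirectional and some follower is at distance $\ell$ from the leader, then $1+R\ge\kappa^{\ell-1}/(3N^3)$.
\item[(iii)] On the bidirectional chain, $R=(\kappa^{N-1}-1)/(2\delta)$. For fixed $D,\rho,\delta,\nu$,
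\[
\lim_{N\to\infty}(f^*)^{1/N}=\begin{cases}1,&\nu=0,\\ \kappa^{1/3},&0<\nu<\infty,\\ \kappa^{1/2},&\nu=\infty.\end{cases}
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The walk never returns, so $g_s=1/d_s\le1$ when $|\mathcal N_s|\ge2$.

(ii) We tilt the weights by distance, as is done for biased random walks \cite{ABKLP}. Let $\ell_i$ be the distance of $i$ from the leader, and put $a_{ij}=\sqrt{1-\delta^2}\,\kappa^{(\ell_j-\ell_i)/2}\in[1-\delta,1+\delta]$. Then $L^a$ is self-adjoint and positive definite for the inner product with weights $\kappa^{\ell_i}$. The Rayleigh quotient of $\mathbf 1$ is at most $N\kappa^{1-\ell}$, and hence so is $\lambda_0$. Now apply Lemma~\ref{lem:size}.

(iii) For $s<N$ put $t_i=G_{is}-G_{i-1,s}$. Then $t_{s+1}=0$, $a_{s,s-1}t_s=1$, and $a_{i,i-1}t_i=a_{i,i+1}t_{i+1}$ for $i<s$. The sum $g_s=t_1+\dots+t_s$ is largest for $a_{i,i-1}=1-\delta$ and $a_{i,i+1}=1+\delta$, where it equals $(\kappa^s-1)/(2\delta)$. Take $s=N-1$ and apply Corollary~\ref{cor:rate}.
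\end{proof}

Thus, under aggregated measurements and drifting faults, adding the reverse links to a one-way chain raises the required sampling rate from polynomial to exponential.

\subsection{Numerical Values}
Consider the bidirectional chain with $\delta=0.5$ and $\nu=0.5~\mathrm{s}^{-1}$. These are the amplitude and maximal slope of the factor $0.5\sin t$ in the faults simulated in \cite{ZJM}. Let $D=1~\mathrm{m/s^2}$ and sample at $100$~Hz. Then $R=3^{N-1}-1$, and Theorem~\ref{thm:lower} gives the following values.
\begin{center}
\begin{tabular}{l|cccc}
Number of followers & 15 & 19 & 20 & 25\\ \hline
Worst-case error of every controller exceeds & 9 mm & 0.79 m & 2.3 m & 570 m
\end{tabular}
\end{center}
In this example, no controller can guarantee a tolerance of $0.3$~m once $N\ge19$.

\section{Conclusion}
For disturbed double integrators on one axis that measure only sampled neighborhood errors, the best prescribable accuracy is $D\tau^2(1+\min\{\delta,\nu\tau\}R)$ up to a polynomial factor in $N$. This holds on every leader-rooted graph with unit nominal weights and $\delta\le1/2$, for both centralized and distributed control. Constant faults can be learned, whereas any fixed positive drift rate forces an exponential sampling rate on bidirectional chains. Three questions remain open: the true polynomial factor, whether the bound can be attained under a fixed saturation level, and whether joint control of several axes helps on graphs of small in-degree.

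\end{document}
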